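\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Dom}{\mathrm{Dom}\,\mathcal{G}}
\newcommand{\PL}{\tilde P_L}
\DeclareMathOperator{\Spec}{Spec}

\title{A Short Convergence Proof for the Nested Iteration in Zero-Sum
Linear-Quadratic Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Wang's convergence theorem for a nested
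iteration that solves the algebraic Riccati equation of a zero-sum
linear-quadratic stochastic differential game. The hypotheses are unchanged:
the control weight is invertible and its minimizer block is positive definite,
the reduced state weight is positive semidefinite and stochastically
detectable, and the minimizer has a stabilizing reference feedback against
which the maximizer's Riccati equation has a stabilizing solution with the
required sign condition. The state and both controls may enter the noise.
One trace minimization yields the existence, monotonicity and boundedness of
the iterates. One Lyapunov function on two copies of the state shows that
their limit is stabilizing, so the existence of a stabilizing solution is part
of the conclusion. The only result quoted from control theory is the Lyapunov
criterion for mean-square stability.

\noindent\textbf{Keywords:} Stabilizing Solution, Policy Iteration, Zero-Sum
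Linear-Quadratic Stochastic Differential Games, Game-Theoretic Algebraic
Riccati Equations
\end{abstract}

\section{Introduction}

Zero-sum linear-quadratic stochastic differential games on an infinite horizon
describe two opponents who steer the same noisy linear system, and they include
state-feedback stochastic $H_\infty$ control. Their closed-loop saddle points
are characterized by the stabilizing solution of a game-theoretic algebraic
Riccati equation (GTARE) \cite{SYZ}. The quadratic term of this equation is
indefinite, which puts it outside the monotone theory of ordinary algebraic
Riccati equations (AREs) begun by Kleinman \cite{Kleinman}.

In the deterministic case, Lanzon, Feng, Anderson and Rotkowitz \cite{Lanzon}
reduced the GTARE to a sequence of sign-definite AREs. Their recursion was
carried over to state-dependent noise in \cite{Feng} and to control-dependent
noise in \cite{DI}. Wang \cite{Wang} treated games in which both players act on
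the diffusion, and went on to develop reinforcement-learning \cite{WangRL} and
mean-field \cite{WangMF} versions. The existence of stabilizing solutions has
been studied separately, under conditions of the same type, by Dragan, Aberkane
and Morozan \cite{DAM} and, in discrete time, by Aberkane and Dragan \cite{AD}.

Our subject is the main result of \cite{Wang}, Theorem~3.9 there. Its proof
solves the subproblems by a theorem on maximal solutions from \cite{DFHM}. It
bounds the iterates by a two-way lemma that alternates between spectral and
order properties, and it verifies detectability through three block-matrix
constructions. Finally, it compares the limit with a stabilizing solution whose
existence is taken as given.

The starting point of our proof is that the intended upper bound is already a
supersolution of each subproblem. We therefore look for the next iterate among
the supersolutions lying between the current iterate and that bound, and take
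one of least trace. This leads to three simplifications.
\begin{itemize}
\item \textbf{Subproblems.} Existence, monotonicity and the upper bound are
obtained together. Neither the two-way lemma nor an existence theorem for
Riccati equations is needed.
\item \textbf{Stability.} Each detectability check consists of reading off the
kernel of a sum of squares.
\item \textbf{The limit.} Every solution of the GTARE between zero and the upper
bound is shown directly to be stabilizing. Thus, under the hypotheses of
\cite{Wang}, listed below as (H1) and (H2), we prove the existence of the
stabilizing solution without appeal to results such as those of \cite{DAM}.
\end{itemize}

Several ingredients are known, and are reproved here to keep the argument
self-contained. The scheme is a policy iteration of Hoffman--Karp type
\cite{HK}; for stochastic $H_\infty$ control it is written in that form in
\cite{SJ}. The step that lowers a supersolution is Kleinman's, and it is run
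from a reference feedback in \cite{SJ,WangRL}. Proposition~\ref{prop:algebra}
contains completion-of-squares identities also used in \cite{Wang}.
Lemma~\ref{lem:test} is a form of the usual Lyapunov test under detectability
\cite[Chapter~4]{DMS}, proved by Finsler's argument \cite{Finsler}. The proof of
Lemma~\ref{lem:unique} is the continuous-time version of that of
\cite[Theorem~3.4]{AD}. Lemma~\ref{lem:limit} feeds the maximizer's equilibrium
control to a reference controller, a familiar device in $H_\infty$ theory.

Section~\ref{sec:prelim} sets up the game and the scheme.
Section~\ref{sec:main} contains the proof, and Section~\ref{sec:example} works
through a scalar example.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with
semidefinite order $\preceq$ and strict order $\prec$. The open left half-plane
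is $\mathbb C^-$.
\item A pair $(F,G)$ of vectors, or of matrices with $n$ columns, stands for
$F$ stacked on top of $G$.
\item Sums over $l$ run from $1$ to $r$ unless indicated otherwise, and
$(w_1,\dots,w_r)$ is a standard Brownian motion.
\item A \emph{system} $\Sigma=(A,C_1,\dots,C_r)$, abbreviated $(A;C_l)$, is the
equation $dX=AX\,dt+\sum_l C_lX\,dw_l$. It is (mean-square) \emph{stable} if
$\mathbb E|X(t)|^2\to0$ for every initial state. Its Lyapunov operator on
$\mathbb S^n$ is
\[
\cL_\Sigma(Y)=YA+A^\top Y+\sum_l C_l^\top YC_l .
\]
\end{itemize}
We use the following classical criterion; see \cite[Chapter~1]{Damm} or
\cite[Chapters~2 and~3]{DMS}.

\begin{lemma}[Lyapunov criterion]\label{lem:lyap}
The following are equivalent: $\Sigma$ is stable;
$\Spec\cL_\Sigma\subset\mathbb C^-$; $\cL_\Sigma(U)\prec0$ for some $U\succ0$.
When they hold, $\cL_\Sigma(Y)\preceq0$ implies $Y\succeq0$.
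\end{lemma}

\subsection{The Zero-Sum Game in an Infinite Horizon}

The state $X\in\mathbb R^n$ and the control
$u=(u_1,u_2)\in\mathbb R^{m_1+m_2}$ satisfy
\begin{equation}\label{eq:sde}
dX=(AX+Bu)\,dt+\sum_l(C_lX+D_lu)\,dw_l,
\qquad B=[B_1\ \ B_2],\quad D_l=[D_{l,1}\ \ D_{l,2}].
\end{equation}
Player~1 maximizes and Player~2 minimizes
$\mathbb E\int_0^\infty(X^\top QX+2u^\top SX+u^\top Ru)\,dt$, where $Q$ and $R$
are symmetric. Throughout, $R$ is invertible, as the statement in \cite{Wang}
also requires. For $P\in\mathbb S^n$ put
\begin{gather*}
Q(P)=Q+PA+A^\top P+\sum_l C_l^\top PC_l,\\
S(P)=S+B^\top P+\sum_l D_l^\top PC_l,\qquad
R(P)=R+\sum_l D_l^\top PD_l,
\end{gather*}
and write $R_{ij}$ and $R_{ij}(P)$ for the blocks corresponding to the players.
When $R(P)$ is invertible, let
\[
K(P)=(K_1(P),K_2(P))=-R(P)^{-1}S(P),\qquad
\cG(P)=Q(P)-S(P)^\top R(P)^{-1}S(P).
\]
The GTARE is
\begin{equation}\label{eq:gtare}
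\cG(P)=0,\qquad
P\in\Dom:=\{P\in\mathbb S^n: R_{11}(P)\prec0,\ R_{22}(P)\succ0\}.
\end{equation}
On $\Dom$ the Schur complement
$R^\sharp_{22}(P)=R_{11}(P)-R_{12}(P)R_{22}(P)^{-1}R_{21}(P)$ is negative
definite. Hence $R(P)$ is invertible there, and $K$ and $\cG$ are continuous.

We identify a gain $\Theta\in\mathbb R^{(m_1+m_2)\times n}$ with its closed-loop
system $(A+B\Theta;\,C_l+D_l\Theta)$, whose Lyapunov operator is written
$\cL_\Theta$. Let $\cK$ be the set of gains for which this system is stable. A
solution $P$ of \eqref{eq:gtare} is \emph{stabilizing} if $K(P)\in\cK$.

Define the reduced data
\[
A_{(0)}=A+BK(0),\qquad C_{l,(0)}=C_l+D_lK(0),\qquad M_{(0)}=Q-S^\top R^{-1}S .
\]
For $L\in\mathbb R^{m_2\times n}$ put $A_L=A_{(0)}+B_2L$,
$C_{lL}=C_{l,(0)}+D_{l,2}L$ and
$S_L(P)=B_1^\top P+\sum_l D_{l,1}^\top PC_{lL}+R_{12}L$. The ARE of Player~1
against $L$ is
\begin{equation}\label{eq:areL}
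PA_L+A_L^\top P+\sum_l C_{lL}^\top PC_{lL}+M_{(0)}+L^\top R_{22}L
-S_L(P)^\top R_{11}(P)^{-1}S_L(P)=0 .
\end{equation}
The set $\cA$ consists of those $L$ for which $(A_L;C_{lL})$ is stable and
\eqref{eq:areL} has a stabilizing solution $\PL$ with $R_{11}(\PL)\prec0$. Here
stabilizing means that $(A_L+B_1F_L;\,C_{lL}+D_{l,1}F_L)$ is stable for
$F_L=-R_{11}(\PL)^{-1}S_L(\PL)$.

The hypotheses of \cite[Theorem~3.9]{Wang} are as follows.
\begin{itemize}
\item[(H1)] $R_{22}\succ0$ and $\cA\neq\emptyset$.
\item[(H2)] $M_{(0)}=\sum_{l=0}^rE_l^\top E_l$ for matrices $E_0,\dots,E_r$ that
make $(A_{(0)};C_{l,(0)})$ \emph{stochastically detectable}: for some matrix
$\Gamma$, the system $(A_{(0)}+\Gamma E_0;\,C_{l,(0)}+\Gamma E_l)$ is stable.
\end{itemize}

\subsection{Nested Iterative Scheme}\label{sec:scheme}

\paragraph{Initialization.} Start from $P^{(0)}=0$ and the reduced data above.

\paragraph{Iteration step ($k\ge0$).} For $i=1,2$ let
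$N_{i,(k)}(Z)=B_i^\top Z+\sum_l D_{l,i}^\top ZC_{l,(k)}$. Take $Z^{(k)}$ to be
the stabilizing solution of
\begin{equation}\label{eq:inner}
ZA_{(k)}+A_{(k)}^\top Z+\sum_l C_{l,(k)}^\top ZC_{l,(k)}+M_{(k)}
-N_{2,(k)}(Z)^\top R_{22}(P^{(k)}+Z)^{-1}N_{2,(k)}(Z)=0,
\end{equation}
that is, the solution $Z\in\mathbb S^n$ for which the system
\begin{equation}\label{eq:innerloop}
(A_{(k)}+B_2T;\ C_{l,(k)}+D_{l,2}T),\qquad
T=-R_{22}(P^{(k)}+Z)^{-1}N_{2,(k)}(Z),
\end{equation}
is stable. Set $P^{(k+1)}=P^{(k)}+Z^{(k)}$. With
$N_{i,(k)}=N_{i,(k)}(Z^{(k)})$ and $N_{(k)}=(N_{1,(k)},N_{2,(k)})$, update
\begin{equation}\label{eq:update}
\begin{aligned}
A_{(k+1)}&=A_{(k)}-BR(P^{(k+1)})^{-1}N_{(k)},\\
C_{l,(k+1)}&=C_{l,(k)}-D_lR(P^{(k+1)})^{-1}N_{(k)},\\
V_{(k)}&=N_{1,(k)}-R_{12}(P^{(k+1)})R_{22}(P^{(k+1)})^{-1}N_{2,(k)},\\
M_{(k+1)}&=-V_{(k)}^\top R^\sharp_{22}(P^{(k+1)})^{-1}V_{(k)} .
\end{aligned}
\end{equation}
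The minus sign in the last line is missing from display (10) of \cite{Wang}.
This is a misprint: both the proof given there and
\cite[Algorithm~1]{WangRL} use \eqref{eq:update}.

\section{Main Results}\label{sec:main}

The proof has three parts. Section~\ref{sec:structure} expresses one step of the
scheme as a best response of Player~2. Section~\ref{sec:existence} constructs
that step, and Section~\ref{sec:convergence} treats the limit. Throughout, we
assume (H1) and (H2) and fix an arbitrary $L\in\cA$.

\subsection{Structural Properties of the Game Operator}\label{sec:structure}

For $P\in\mathbb S^n$ and a gain $\Theta$, define
\[
H(P,\Theta)=Q(P)+\Theta^\top S(P)+S(P)^\top\Theta+\Theta^\top R(P)\Theta .
\]
This expression is affine in $P$ and quadratic in $\Theta$:
\begin{align}
H(Y,\Theta)&=H(P,\Theta)+\cL_\Theta(Y-P),\label{eq:affine}\\
H(P,\Theta)&=\cG(P)+(\Theta-K(P))^\top R(P)(\Theta-K(P))
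\qquad(P\in\Dom).\label{eq:square}
\end{align}
From \eqref{eq:affine} and Lemma~\ref{lem:lyap} we obtain the comparison rule
\begin{equation}\label{eq:compare}
\Theta\in\cK,\quad H(Y,\Theta)\preceq H(P,\Theta)
\quad\Longrightarrow\quad Y\succeq P .
\end{equation}

\paragraph{Normalization.} The substitution $u=K(0)X+v$ replaces $(A,C_l,Q,S)$
by $(A_{(0)},C_{l,(0)},M_{(0)},0)$. It subtracts $K(0)$ from every gain,
including $K(P)$, and does not alter $R(P)$, $\cG$, $\cA$, $\PL$ or the scheme.
In the auxiliary results and in all proofs we therefore assume
\[
S=0,\qquad K(0)=0,\qquad A=A_{(0)},\qquad C_l=C_{l,(0)},\qquad
Q=M_{(0)}=\cG(0)\succeq0 .
\]
The gains $(0,L)$ and $(F_L,L)$ then belong to $\cK$. Completing the square in
$F$ and using \eqref{eq:areL} gives
\begin{equation}\label{eq:barrier}
H(\PL,(F,L))=(F-F_L)^\top R_{11}(\PL)(F-F_L)\preceq0\qquad\text{for every }F .
\end{equation}
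As $H(0,(0,L))=Q+L^\top R_{22}L\succeq0$, rule \eqref{eq:compare} shows that
$\PL\succeq0$. Since $R_{11}(\cdot)$ and $R_{22}(\cdot)$ are nondecreasing, the
compact interval $[0,\PL]=\{P:0\preceq P\preceq\PL\}$ is contained in $\Dom$.

For $P,Y\in\Dom$ we now write
\begin{align*}
N=(N_1,N_2)&=B^\top(Y-P)+\sum_l D_l^\top(Y-P)(C_l+D_lK(P)),\\
V&=N_1-R_{12}(Y)R_{22}(Y)^{-1}N_2,\\
\Phi_P(Y)&=\cG(P)+\cL_{K(P)}(Y-P)-N_2^\top R_{22}(Y)^{-1}N_2,\\
\Theta_P(Y)&=K(P)-(0,\,R_{22}(Y)^{-1}N_2).
\end{align*}
The last two will be the left side of \eqref{eq:inner} and the gain of
\eqref{eq:innerloop}, for $P=P^{(k)}$ and $Y=P+Z$.

\begin{proposition}\label{prop:algebra}
For $P,Y\in\Dom$ the following hold.
\begin{enumerate}
\item[(i)] $K(Y)=K(P)-R(Y)^{-1}N$.
\item[(ii)] $\Phi_P(Y)=H(Y,\Theta_P(Y))\preceq H(Y,(K_1(P),G))$ for every $G$.
\item[(iii)] $\cG(Y)=\Phi_P(Y)-V^\top R^\sharp_{22}(Y)^{-1}V$, and
$K(Y)x=\Theta_P(Y)x$ whenever $Vx=0$.
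\end{enumerate}
\end{proposition}

\begin{proof}
Since $S(P)+R(P)K(P)=0$, we have $N=S(Y)+R(Y)K(P)$, which is (i). Expanding
around $K(P)$ and using \eqref{eq:affine} and \eqref{eq:square}, we get
\[
H(Y,K(P)+T)=\cG(P)+\cL_{K(P)}(Y-P)+T^\top N+N^\top T+T^\top R(Y)T .
\]
Taking $T=(0,T_2)$ and completing the square in $T_2$ proves (ii). Taking
$T=-R(Y)^{-1}N$ gives $\cG(Y)=\cG(P)+\cL_{K(P)}(Y-P)-N^\top R(Y)^{-1}N$. Both
claims in (iii) now follow from block elimination: with
$J=(I,\,-R_{22}(Y)^{-1}R_{21}(Y))$,
\[
R(Y)^{-1}N=(0,\,R_{22}(Y)^{-1}N_2)+JR^\sharp_{22}(Y)^{-1}V,
\qquad J^\top N=V. \qedhere
\]
\end{proof}

\subsection{Existence and Uniqueness of Stabilizing Solutions for the
Subproblems}\label{sec:existence}

\begin{definition}
A symmetric matrix $W$ \emph{detects} the system $(A;C_l)$ if $W\succeq0$ and
there is a stable system $(A';C_l')$ that agrees with it on $\ker W$, meaning
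that $A'x=Ax$ and $C_l'x=C_lx$ for all $x\in\ker W$ and all $l$.
\end{definition}

Because $\ker Q=\bigcap_{l=0}^r\ker E_l$, hypothesis (H2) implies that
\begin{equation}\label{eq:Qdetects}
Q\text{ detects }(A;C_l).
\end{equation}

\begin{lemma}\label{lem:test}
If $W$ detects a system $\Sigma$ and $\cL_\Sigma(Y)\preceq-W$ for some
$Y\succeq0$, then $\Sigma$ is stable.
\end{lemma}

\begin{proof}
Let $\Sigma'$ be stable and agree with $\Sigma$ on $\ker W$. Choose $U\succ0$
with $\cL_{\Sigma'}(U)\prec0$. For nonzero $x\in\ker W$ we have
$x^\top\cL_\Sigma(U)x=x^\top\cL_{\Sigma'}(U)x<0$. Thus $x^\top Wx>0$ on the
compact set of unit vectors with $x^\top\cL_\Sigma(U)x\ge0$. For large $c>0$ it
follows that $\cL_\Sigma(U+cY)\preceq\cL_\Sigma(U)-cW\prec0$. Since
$U+cY\succ0$, Lemma~\ref{lem:lyap} applies.
\end{proof}

The iterates will stay in the set
\[
\cD=\{P\in[0,\PL]:\ \cG(P)\succeq0,\text{ and }\cG(P)
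\text{ detects the closed-loop system of }K(P)\}.
\]

\begin{proposition}\label{prop:step}
Let $P\in\cD$. Then $(K_1(P),L)\in\cK$, and there is a $Y\in\cD$ with
\[
Y\succeq P,\qquad \Phi_P(Y)=0,\qquad \Theta_P(Y)\in\cK .
\]
\end{proposition}

\begin{proof}
For any gain of the form $\Theta=(K_1(P),G)$, identity \eqref{eq:square} reads
\[
H(P,\Theta)=\cG(P)+(G-K_2(P))^\top R_{22}(P)(G-K_2(P))\succeq0 .
\]
A vector $x$ in the kernel of this matrix satisfies $\cG(P)x=0$ and
$\Theta x=K(P)x$, so $H(P,\Theta)$ detects $\Theta$. If $H(Y,\Theta)\preceq0$,
then $\cL_\Theta(Y-P)\preceq-H(P,\Theta)$ by \eqref{eq:affine}. For gains of
this form, Lemma~\ref{lem:test} therefore gives
\begin{equation}\label{eq:auto}
Y\succeq P,\quad H(Y,\Theta)\preceq0\quad\Longrightarrow\quad\Theta\in\cK .
\end{equation}
By \eqref{eq:barrier} we may take $Y=\PL$ and $G=L$, so $(K_1(P),L)\in\cK$.

Next consider the compact set
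\[
\mathcal C=\{Y:\ P\preceq Y\preceq\PL,\ \Phi_P(Y)\preceq0\}.
\]
It contains $\PL$, by Proposition~\ref{prop:algebra}(ii) and \eqref{eq:barrier}.
Choose $Y\in\mathcal C$ of least trace and put $\Theta=\Theta_P(Y)$. Then
$H(Y,\Theta)=\Phi_P(Y)\preceq0$, so $\Theta\in\cK$ by \eqref{eq:auto}. In
particular $\cL_\Theta$ is invertible, and some $Y'\in\mathbb S^n$ solves
$H(Y',\Theta)=0$. We now have
\[
H(Y,\Theta)\preceq H(Y',\Theta)\preceq H(P,\Theta),
\]
and \eqref{eq:compare} yields $Y\succeq Y'\succeq P$. Also
$\Phi_P(Y')\preceq H(Y',\Theta)=0$, so $Y'\in\mathcal C$. Minimality of the
trace forces $Y'=Y$, and hence $\Phi_P(Y)=H(Y,\Theta)=0$.

Finally, Proposition~\ref{prop:algebra}(iii) gives
$\cG(Y)=-V^\top R^\sharp_{22}(Y)^{-1}V\succeq0$. On $\ker\cG(Y)=\ker V$, the
gain $K(Y)$ agrees with $\Theta\in\cK$. Thus $Y\in\cD$.
\end{proof}

Uniqueness needs no sign conditions, so one statement covers both the
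subproblems and the GTARE.

\begin{lemma}\label{lem:unique}
For arbitrary data $(A,C_l,B,D_l,Q,S,R)$ with $Q$ and $R$ symmetric, there is at
most one $P\in\mathbb S^n$ such that $R(P)$ is invertible, $\cG(P)=0$ and
$K(P)\in\cK$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be two such matrices, with gains $K$ and $K'$. The affine map
\[
Y\longmapsto Q(Y)+S(Y)^\top K+K'^\top S(Y)+K'^\top R(Y)K
\]
takes the value $\cG(P)=0$ at $P$, because $S(P)+R(P)K=0$. Likewise it takes the
value $\cG(P')=0$ at $P'$. Its linear part therefore vanishes at $\Delta=P-P'$:
\[
\Delta(A+BK)+(A+BK')^\top\Delta+\sum_l(C_l+D_lK')^\top\Delta(C_l+D_lK)=0 .
\]
Let $X$ and $X'$ be the closed-loop states of $K$ and $K'$, with the same
initial state $x$ and the same Brownian motion. By It\^o's formula,
$\mathbb E[X'(t)^\top\Delta X(t)]$ is constant. By stability and the
Cauchy--Schwarz inequality it tends to zero. Hence $x^\top\Delta x=0$ for all
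$x$.
\end{proof}

\subsection{Convergence Analysis of the Iterative Sequence}
\label{sec:convergence}

A limit of stable systems need not be stable, so the limit of the iterates
requires its own argument. We split its closed-loop state into two parts. The
first receives no input from Player~1, and in the second Player~2 uses the
reference feedback $L$.

\begin{lemma}\label{lem:limit}
If $P\in[0,\PL]$ and $\cG(P)=0$, then $K(P)\in\cK$.
\end{lemma}

\begin{proof}
Write $K=(K_1,K_2)=K(P)$, $q(x,u)=x^\top Qx+u^\top Ru$, and
\[
\ell_Y(x,u)=2x^\top Y(Ax+Bu)+\sum_l(C_lx+D_lu)^\top Y(C_lx+D_lu).
\]
Then $\ell_Y(x,u)+q(x,u)=x^\top Q(Y)x+2u^\top S(Y)x+u^\top R(Y)u$, and the
completed squares \eqref{eq:square} and \eqref{eq:barrier} take the vector form
\begin{align}
\ell_P(x,u)+q(x,u)&=(u-Kx)^\top R(P)(u-Kx),\label{eq:v1}\\
\ell_{\PL}(x,u)+q(x,u)&=(u_1-F_Lx)^\top R_{11}(\PL)(u_1-F_Lx)
\qquad\text{if }u_2=Lx.\label{eq:v2}
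\end{align}

Let $\Sigma$ be the system on $\mathbb R^{2n}$ formed by two copies of
\eqref{eq:sde}, driven by the same Brownian motion, with states $\xi$, $\eta$
and respective controls
\[
a=(a_1,a_2)=\bigl(0,\ K_2(\xi+\eta)-L\eta\bigr),\qquad
b=(b_1,b_2)=\bigl(K_1(\xi+\eta),\ L\eta\bigr).
\]
Since $a+b=K\xi+K\eta$, the sum $\xi+\eta$ follows the closed-loop system of
$K$. It is thus enough to prove that $\Sigma$ is stable.

Put $Y=\operatorname{diag}(P,\ \PL-P)\succeq0$ and $W=-\cL_\Sigma(Y)$. Because
$a-K\xi=-(b-K\eta)$, the right side of \eqref{eq:v1} has the same value at
$(\xi,a)$ and at $(\eta,b)$. Together with \eqref{eq:v2}, this shows that the
quadratic form of $W$ at $(\xi,\eta)$ is
\begin{align*}
-\ell_P(\xi,a)+\ell_P(\eta,b)-\ell_{\PL}(\eta,b)
&=q(\xi,a)-q(\eta,b)-\ell_{\PL}(\eta,b)\\
&=\xi^\top Q\xi+a_2^\top R_{22}a_2
+(b_1-F_L\eta)^\top\bigl(-R_{11}(\PL)\bigr)(b_1-F_L\eta).
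\end{align*}
All three terms are nonnegative. Hence $W\succeq0$, and on $\ker W$ we have
\[
Q\xi=0,\qquad a=0,\qquad b=(F_L,L)\eta .
\]
On $\ker W$, therefore, $\Sigma$ agrees with the direct sum of two stable
systems: the one supplied by \eqref{eq:Qdetects}, and the closed-loop system of
$(F_L,L)$. So $W$ detects $\Sigma$, and $\Sigma$ is stable by
Lemma~\ref{lem:test}.
\end{proof}

We state the theorem for the original data, without the normalization. As in
\cite{Wang}, let $\cL^{(k,k+1)}$ be the Lyapunov operator of
\eqref{eq:innerloop} at $Z=Z^{(k)}$, and let $\cL^*_{P^{(k)}}$ be that of the
gain $(K_1(P^{(k)}),\,K_2(0)+L)$.

\begin{theorem}[{cf.\ \cite[Theorem~3.9]{Wang}}]\label{thm:main}
Let $R$ be invertible, and assume \textup{(H1)} and \textup{(H2)}.
\begin{enumerate}
\item The scheme of Section~\ref{sec:scheme} is well defined. For each $k\ge0$,
equation \eqref{eq:inner} has exactly one stabilizing solution $Z^{(k)}$, this
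solution is positive semidefinite, and
\begin{enumerate}
\item[$(a_k)$] $\Spec\cL^{(k,k+1)}\subset\mathbb C^-$;
\item[$(b_k)$] for every $L\in\cA$, we have $P^{(k)}+Z^{(k)}\preceq\PL$ and
$\Spec\cL^*_{P^{(k+1)}}\subset\mathbb C^-$;
\item[$(c_k)$] $P^{(k)}$ and $P^{(k+1)}$ lie in $\Dom$, and
$\cG(P^{(k+1)})=-V_{(k)}^\top R^\sharp_{22}(P^{(k+1)})^{-1}V_{(k)}$.
\end{enumerate}
\item The GTARE \eqref{eq:gtare} has exactly one stabilizing solution
$\tilde P$, and $P^{(k)}$ increases to $\tilde P$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize as in Section~\ref{sec:structure}. We show by induction that the
scheme reaches stage $k$ with
\begin{equation}\label{eq:induction}
P^{(k)}\in\cD,\quad A_{(k)}=A+BK(P^{(k)}),\quad
C_{l,(k)}=C_l+D_lK(P^{(k)}),\quad M_{(k)}=\cG(P^{(k)}).
\end{equation}

\textbf{Step 1. Initial case.} For $k=0$, this follows from $K(0)=0$,
$\cG(0)=Q$, $\PL\succeq0$ and \eqref{eq:Qdetects}.

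\textbf{Step 2. Inductive step.} Assume \eqref{eq:induction} and write
$P=P^{(k)}$. Equation \eqref{eq:inner} then reads $\Phi_P(P+Z)=0$, and
\eqref{eq:innerloop} is the closed-loop system of $\Theta_P(P+Z)$. With $Y$ from
Proposition~\ref{prop:step}, the matrix $Z^{(k)}=Y-P\succeq0$ is a stabilizing
solution, which gives $(a_k)$. It is the only one, by Lemma~\ref{lem:unique}
for the data $(A_{(k)},C_{l,(k)},B_2,D_{l,2},M_{(k)},0,R_{22}(P))$.

We have $P^{(k+1)}=Y\in\cD\subset[0,\PL]\subset\Dom$. Parts (i) and (iii) of
Proposition~\ref{prop:algebra} now give $(c_k)$ and \eqref{eq:induction} for
$k+1$. The first assertion of Proposition~\ref{prop:step}, applied to
$P^{(k+1)}$, completes $(b_k)$ for the fixed $L$. The scheme does not depend on
$L$, so $(b_k)$ holds for every $L\in\cA$.

\textbf{Step 3. Convergence.} The sequence $P^{(k)}$ is nondecreasing in
$[0,\PL]$, so it has a limit $\tilde P\in[0,\PL]\subset\Dom$, and
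$Z^{(k)}\to0$. By \eqref{eq:induction} and continuity on $\Dom$, the matrices
$C_{l,(k)}$ converge. Hence $N_{(k)}\to0$ and $V_{(k)}\to0$, and passing to the
limit in $(c_k)$ gives $\cG(\tilde P)=0$. This solution is stabilizing by
Lemma~\ref{lem:limit}, and it is the only stabilizing solution by
Lemma~\ref{lem:unique}.
\end{proof}

\section{Numerical Example}\label{sec:example}

The following example has both controls in the noise and can be checked by hand.
Take $n=m_1=m_2=r=1$ and
\[
A=C_1=0,\qquad B=D_1=[1\ \ 1],\qquad Q=1,\qquad S=0,\qquad
R=\operatorname{diag}(-6,3).
\]
A gain $(F,G)$ lies in $\cK$ exactly when $-2<F+G<0$. The set $\Dom$ is the
interval $-3<P<6$, on which
\[
\cG(P)=1-\frac{P^2}{6+P},\qquad K(P)=\frac{P}{6+P}\,(1,-2).
\]
Hypothesis (H2) holds with $E_0=1$, $E_1=0$ and $\Gamma=-1$. For $L=-2/3$ we
find $H(3,(F,L))=-3(F-1/3)^2$. Thus $L\in\cA$, with $\PL=3$ and $F_L=1/3$, and
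(H1) holds as well.

With $F=K_1(P^{(k)})$, the next iterate is the larger root $Y$ of
$(Y-3F)^2=(1-3F^2)(Y+3)$. This gives
\[
P^{(1)}=\tfrac12(1+\sqrt{13})\approx2.30278,\qquad
P^{(2)}\approx2.97611,\qquad P^{(3)}\approx2.99997,
\]
and the iterates increase to the stabilizing solution $\tilde P=3$. The other
solution of the GTARE is $P=-2$. It lies below $\PL$, but its gain $(-1/2,1)$ is
not in $\cK$. The condition $P\succeq0$ in Lemma~\ref{lem:limit} therefore
cannot be dropped.

\end{document}
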